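# From Edges to a Midpoint: A Short Proof of the Conservation Law in Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan, Balduzzi and Piliouras (2020) proved that Follow-the-Regularized-Leader dynamics have a constant of motion in every network constant-sum game with charges that has an interior Nash equilibrium. Their proof rewrites the game so that each edge is constant-sum and then cancels terms edge by edge. We prove the theorem at full strength without either step, by evaluating the total payoff halfway between the current state and the equilibrium. That payoff is an average of four numbers. The average and three of the numbers equal the constant of the game, so the fourth does too, which gives the conservation law. The same line shows that if the total payoff is constant only up to $\varepsilon$, the invariant drifts at rate at most $8\varepsilon$ on networks of any size. The constant 8 is optimal.

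## 1. Introduction

Learning agents can behave chaotically even in very small games (Sato et al., 2002). A conservation law is one of the few means of controlling such systems, since it confines each trajectory to a level set. In networks of constant-sum games, such laws are known for replicator dynamics (Piliouras & Shamma, 2014) and for the larger family of Follow-the-Regularized-Leader (FTRL) dynamics (Mertikopoulos et al., 2018). The main theorem of Nagarajan et al. (2020, Theorem 1) extends them to networks that mix competition with cooperation. Their results on periodic orbits and on game design build on it.

The constant-sum hypothesis of that theorem concerns only the total payoff, yet the existing arguments work through the local structure of the network. Some invoke the transformation of Cai & Daskalakis (2011), which makes every edge constant-sum (Nagarajan et al., 2020; Skoulakis et al., 2020). A shorter route uses an exchange identity for pairs of strategy profiles (Kadan & Fu, 2020), which can be derived by changing one agent's strategy at a time (Piliouras et al., 2022). This prompts our question: *Does the proof need to look at the network at all?*

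**Our approach.** The total payoff of a polymatrix game is a quadratic form, and the strategy space is convex. We can therefore apply the constant-sum hypothesis at the midpoint of the current state and the equilibrium, and expand. This is the classical device of polarization. Our contribution is to observe that a single use of it replaces both the structural lemma and the summation over edges.

**Our setting.** We keep the full generality of the original theorem. The graph and the finite action sets are arbitrary, charges may have either sign, and each agent has her own regularizer. Individual edges need not be constant-sum, and trajectories may reach the boundary of the strategy space.

**Our results.** First, we prove the conservation law in two displayed equations (Theorem 1). No outside result is needed beyond elementary calculus: the gradient formula that the original proof cites is also proved below. Second, the same two equations give a sharp bound on the drift in nearly constant-sum games (Theorem 2). Section 5 compares the proof with earlier ones.

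## 2. Preliminaries

This section fixes notation and verifies the standard facts that we use.

### 2.1. Network Games with Charges

Let $V$ be a finite set of agents. Agent $i$ has a finite action set $S_i$ and mixed strategies $\mathcal X_i=\Delta(S_i)$, and we write $\mathcal X=\prod_i\mathcal X_i$. A *polymatrix game* assigns a matrix $A^{ij}$ to each ordered pair of distinct agents, with $A^{ij}=0$ if they are not adjacent. The payoff vector and the expected payoff of agent $i$ are

$$v_i(x)=\sum_{j\ne i}A^{ij}x_j,\qquad u_i(x)=\langle x_i,v_i(x)\rangle .$$

**Definition 1** (Nagarajan et al., 2020, Definitions 1 and 2). *A polymatrix game is a network constant-sum game with charges $\lambda_i\in\mathbb R\setminus\{0\}$ if $\sum_i\lambda_iu_i(s)$ takes the same value $c$ at all pure profiles $s$.*

Taking expectations gives

$$\sum_i\lambda_iu_i(x)=c\qquad\text{for all }x\in\mathcal X. \tag{1}$$

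A Nash equilibrium $x^*$ is *interior* if it gives every action positive probability. Every action is then a best response, so the entries of $v_i(x^*)$ are all equal. Hence

$$\langle x_i,v_i(x^*)\rangle=\langle x_i^*,v_i(x^*)\rangle\qquad\text{for all }x_i\in\mathcal X_i. \tag{2}$$

### 2.2. Follow the Regularized Leader

Agent $i$ has a continuous, strictly convex regularizer $h_i:\mathcal X_i\to\mathbb R$. The original paper also assumes smoothness on faces, which we do not need. For $y_i\in\mathbb R^{S_i}$ let

$$h_i^*(y_i)=\max_{p\in\mathcal X_i}\{\langle y_i,p\rangle-h_i(p)\},$$

and let $Q_i(y_i)$ be the unique maximizer. The dynamics are

$$y_i(t)=y_i(0)+\int_0^t v_i(x(\tau))\,d\tau,\qquad x_i(t)=Q_i(y_i(t)). \tag{FTRL}$$

It is a textbook fact that $Q_i$ is continuous and $\nabla h_i^*=Q_i$ (Danskin, 1967; Shalev-Shwartz, 2012). We include the usual argument for completeness. If $y_i^k\to y_i$, every limit point of $Q_i(y_i^k)$ maximizes $\langle y_i,\cdot\rangle-h_i$, and so equals $Q_i(y_i)$. Since $\mathcal X_i$ is compact, $Q_i$ is continuous. Next, testing each of two maxima at the other's maximizer gives

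$$\langle d,Q_i(y_i)\rangle\le h_i^*(y_i+d)-h_i^*(y_i)\le\langle d,Q_i(y_i+d)\rangle .$$

The two bounds differ by $o(\|d\|)$, so $\nabla h_i^*=Q_i$.

Along any solution of (FTRL), $x(t)$ is therefore continuous and $\dot y_i=v_i(x)$. The chain rule gives

$$\frac{d}{dt}\big(h_i^*(y_i)-\langle y_i,x_i^*\rangle\big)=\langle x_i-x_i^*,v_i(x)\rangle . \tag{3}$$

## 3. The Invariant Function

We now prove the theorem and then specialize it to replicator dynamics.

### 3.1. Constant of Motion

**Theorem 1** (Nagarajan et al., 2020). *Let $x^*$ be an interior Nash equilibrium of a network constant-sum game with charges $\lambda_i$. Then*

$$H(y)=\sum_{i\in V}\lambda_i\big(h_i^*(y_i)-\langle y_i,x_i^*\rangle\big)$$

*is constant along every solution of (FTRL).*

*Proof.* The form $B(p,q)=\sum_i\lambda_i\langle p_i,v_i(q)\rangle$ is bilinear, and by (3),

$$\frac{dH}{dt}=B(x,x)-B(x^*,x). \tag{4}$$

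By (1), $B(p,p)=c$ for every $p\in\mathcal X$. Taking $p=(x+x^*)/2$ gives

$$4c=B(x,x)+B(x^*,x^*)+B(x,x^*)+B(x^*,x). \tag{5}$$

The first two terms equal $c$, and the third equals the second by (2). Hence the fourth equals $c$, and $dH/dt=c-c=0$. □

**Remark 1.** *The proof identifies the two parts of $H$ separately. Each of $\sum_i\lambda_ih_i^*(y_i)$ and $\sum_i\lambda_i\langle y_i,x_i^*\rangle$ changes at the constant rate $c$.*

**Remark 2.** *The game enters only through (1), (2) and the linearity of the maps $v_i$. The proof is thus unchanged if $v_i(x)$ contains a self-interaction term $A^{ii}x_i$, provided (1) and (2) hold. This covers the conservation law of Skoulakis et al. (2020, Lemma 4.2), whose proof treats self-loops separately.*

### 3.2. The Case of Replicator Dynamics

For $h_i(x_i)=\sum_{R\in S_i}x_{iR}\ln x_{iR}$ we have $h_i^*(y_i)=\ln\sum_Re^{y_{iR}}$ and $\ln x_{iR}=y_{iR}-h_i^*(y_i)$. Therefore

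$$h_i^*(y_i)-\langle y_i,x_i^*\rangle=-\sum_{R\in S_i}x_{iR}^*\ln x_{iR}.$$

Up to an additive constant, this is the Kullback–Leibler divergence $\mathrm{KL}(x_i^*\|x_i)$. Theorem 1 then takes the familiar form that $\sum_i\lambda_i\mathrm{KL}(x_i^*\|x_i)$ is conserved.

## 4. Approximate Conservation

The proof uses the constant-sum hypothesis at only three profiles, however many agents there are. Errors in that hypothesis therefore cannot accumulate across the network. Hussain et al. (2023) study a related question, the approximate convergence of Q-learning in games close to a network zero-sum game. Here the closeness assumption is on the total payoff alone.

**Theorem 2.** *Let $x^*$ be an interior Nash equilibrium of a polymatrix game, and put $W=\sum_i\lambda_iu_i$ for real numbers $\lambda_i$. If $|W(s)-c|\le\varepsilon$ at every pure profile $s$, then $|dH/dt|\le8\varepsilon$ along every solution of (FTRL). No smaller constant works for all games.*

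*Proof.* Equation (4) still holds, and (5) holds with $4W\big((x+x^*)/2\big)$ on the left. By (2), $B(x,x^*)=W(x^*)$. Eliminating $B(x^*,x)$ gives

$$\frac{dH}{dt}=2W(x)+2W(x^*)-4W\Big(\frac{x+x^*}{2}\Big).$$

Each of these three values of $W$ is an average over pure profiles, so it lies within $\varepsilon$ of $c$. The bound follows.

For sharpness, take $n\ge2$ agents with actions $s_i\in\{-1,1\}$ and unit charges. Fix $\theta\in(0,1)$ and let

$$u_i(s)=\frac{2}{n^2}\sum_{j\ne i}(s_i+\theta)(s_j-\theta).$$

The linear terms cancel in the total, so $W(s)$ is a constant plus $2\big(\frac1n\sum_is_i\big)^2$. The latter lies in $[0,2]$, so the hypothesis holds with $\varepsilon=1$.

Let $x^*$ be the profile in which every agent's action has mean $\theta$. All actions earn zero against it, so it is an interior equilibrium. Start replicator dynamics at the interior profile $x$ in which every mean is $-\theta$. Then $B(x,x)=0$ and $B(x^*,x)=-8\theta^2(1-1/n)$. By (4), the initial value of $dH/dt$ is $8\theta^2(1-1/n)$, which tends to 8 as $\theta\to1$ and $n\to\infty$. □

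## 5. Discussion

We compare the proof with the closest earlier arguments, using our notation throughout. The derivative formula (3) is standard. The simplification lies in showing that the right side of (4) vanishes.

**Proofs through constant-sum edges:** Nagarajan et al. (2020) rely on the theorem of Cai & Daskalakis (2011) that a constant-sum polymatrix game can be rewritten, with the same payoffs, so that each edge is constant-sum. They then expand the derivative over edges, use the edge constants twice to exchange the endpoints, and apply the equilibrium condition. Skoulakis et al. (2020) and Ao et al. (2022, Lemma 1) use the same transformation. Mertikopoulos et al. (2018) assume a condition on each edge from the outset, as do the Hamiltonian treatments of Bailey & Piliouras (2019) and Ota & Fujimoto (2025). Equation (5) replaces the transformation and the edge computation together.

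**Proofs through one agent at a time:** The shortest earlier route that we know passes through the identity $B(p,q)+B(q,p)=2c$. For zero-sum networks this is Lemma 1 of Kadan & Fu (2020), and we claim no credit for it. We have not examined their proof, which is outside their main text, and compare instead with the derivation of Piliouras et al. (2022, Lemmas 5 and 8).

That route first shows that the joint payoff on the edges at a given agent does not depend on her strategy. It then applies this fact to each of the $n$ agents and regroups the resulting double sum. This is already elementary, so our saving is smaller here than over the first route. We use one auxiliary profile in place of $n$, and need no local lemma, division of the edges or regrouping. The difference also has a quantitative effect. Adding up one error per agent bounds the drift by $O(n\varepsilon)$, whereas the midpoint gives the optimal $8\varepsilon$.

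**Quadratic forms in evolutionary dynamics:** The work closest in spirit is that of Alishah et al. (2015, Lemma 4.12 and Proposition 4.13). For replicator dynamics with positive weights, they express the derivative of the invariant as $B(x-x^*,x-x^*)$. They call a game conservative when it has a formal equilibrium and this quadratic form vanishes on directions tangent to $\mathcal X$. The vanishing is thus a hypothesis in their setting, while in Theorem 1 it has to be derived from the constant total payoff.

**The role of pairwise interactions:** Linearity of the $v_i$ is the only feature of a network that we use, and it cannot simply be dropped. Take three agents with actions $\pm1$, unit charges, and payoffs $u_1=u_2=s_1s_2$ and $u_3=-2s_1s_2$. This game is zero-sum, and uniform play is an interior equilibrium. However, $v_3$ is not linear, and (3) gives $dH/dt=2\,\mathbb E[s_1]\,\mathbb E[s_2]$, which is nonzero in general.

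## 6. Conclusion

The conservation law for network constant-sum games with charges follows from the total payoff at three profiles: the current state, the equilibrium and their midpoint. The graph, the signs of the charges and the division of payoffs among edges never enter the argument. For the same reason, the law is stable under errors in the total payoff, with a bound that does not depend on the size of the network.
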